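# Context-Aware Caching with Overlapping Coverage: The Exact Worst-Case Rate of Local Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** When coverage areas overlap, caches that adapt to their current users must coordinate anew in every time slot. If each user reaches at most $d\ge2$ caches, a central planner can secure the fraction $\beta_d=1-(1-1/d)^d$ of the optimal number of cache hits by rounding a linear program. We determine how closely caches approach this guarantee with $r$ rounds of messages between neighbors. For every fixed $d$, in the worst case over topologies, cache sizes and demands, the best achievable fraction is

$$\beta_d-\left(\frac{\sqrt d-1}{\sqrt d+1}\right)^{2r+o(r)} .$$

A pricing algorithm attains this rate. It comes within $\varepsilon$ of $\beta_d$ in $O(\sqrt d\log(d/\varepsilon))$ rounds, whereas solving the linear program takes $\Omega(1/\varepsilon)$ rounds. The converse allows unlimited messages and shared randomness. It uses large caches with many neighbors and no geometric constraints. Under a Hölder condition on context-specific popularity, caches that overhear requests for the files they hold can learn the same guarantee with sublinear regret.

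## I. Introduction

A wireless cache is most useful when its content suits the users currently near it. Müller, Atan, van der Schaar and Klein [1] showed that a single cache can learn such a placement from user contexts and cache hits.

For several caches with overlapping coverage, learning is not enough. If $d$ caches serve the same users and many files are almost equally popular, all caches learn to store the same files. They then obtain about $1/d$ of the possible hits. The effect appears in the experiments of [1], where sharing observations becomes harmful at large overlap. Joint optimization is set aside there because of its communication overhead.

This leaves open how large the overhead must be. The question matters especially for context-aware caching. The best placement changes whenever the users change, so a slowly converging protocol never catches up. The relevant cost is the number of message rounds needed within one time slot.

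The usual approach is to solve a linear relaxation and round it, which gives the fraction $\beta_d$ [2], [3]. Solving the relaxation to accuracy $\varepsilon$ takes $\Omega(1/\varepsilon)$ rounds. We show that its guarantee can be approached exponentially faster without solving it. Our contributions are the following.

- We give a local pricing algorithm whose gap to $\beta_d$ decays geometrically with the number of rounds, independently of the network, library and cache sizes.
- We prove a worst-case converse with the same exponent for every fixed $d\ge2$. In particular, no fixed number of rounds guarantees $\beta_d$ itself.
- We combine the algorithm with online learning of Hölder-continuous popularity, assuming that a cache observes its users' requests for the files it holds.
- For fixed $r$ and growing $d$, we show that the best worst-case fraction is of order $d^{-1/(2r+2)}$.

Section II reviews related work and Section III gives the model. Section IV presents the algorithm, Section V its analysis and Section VI its resource requirements. Section VII contains extensions and Section VIII concludes. Proofs are in the appendices.

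## II. Related Work

**Table I. Cache placement with overlapping coverage.**

| | [1] | [2] | Local linear programming [8] and rounding | This work |
|---|---|---|---|---|
| Coordination | None | Central | Neighbors | Neighbors |
| Network guarantee | None | $\beta_d$ | $\beta_d-\varepsilon$ | $\beta_d-\varepsilon$ |
| Dependence of rounds on $\varepsilon$ | – | – | Polynomial in $1/\varepsilon$ | $\log(1/\varepsilon)$, optimal |
| Learns from contexts | Yes | No | No | Yes |

The centralized problem is the uncoded FemtoCaching problem [2], for which pipage rounding [3] gives $\beta_d$. Distributed methods include gradient ascent on the relaxation [4], best responses [5], Gibbs sampling [6] and implicit coordination through replacement rules [7]. These works study convergence for a fixed demand model.

Kuhn, Moscibroda and Wattenhofer [8] give local algorithms and lower bounds for packing and covering programs. For unweighted fractional matching with maximum degree $\Delta$, Cohen and Roghani [9] recently obtained accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log\Delta)$ rounds. The factor $1/\varepsilon$ is unavoidable for the relaxation. On a path of alternating caches and users with distinct requests, a middle cache cannot tell in which direction the perfect matching points, and half a hit out of $O(r)$ is lost.

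The closest converse is due to Yoshida [10]. He shows that the integrality gap is the threshold for constant-time algorithms on bounded-degree constraint satisfaction problems. We use his strategy of comparing two locally similar random instances. Our concern is the rate at which the threshold is approached. To obtain it, we use moment matching, a technique from nonparametric lower bounds [11].

Our updates resemble operator splitting [12], and the potential argument is in the spirit of the Burkholder method [13]. The learning extension uses standard confidence bounds on a context partition, as in [14]. Section VII-B adapts ideas from [8], entropic splitting [15] and distributed matching [16].

## III. System Model

### A. Caches and Users

Each cache stores at most $m$ whole files from a library $F$. In a time slot, user $i$ has a context $x_i\in[0,1]^D$, a service weight $v_i$, and a set $\mathcal N_i$ of at most $d$ caches in range. File $f$ has priority $w_f$ and expected demand $\mu_f(x_i)$. We call the pair $(i,f)$ an *item* and give it the weight $a_{if}=v_iw_f\mu_f(x_i)\ge0$.

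If cache $c$ stores the set $C_c$, the expected number of weighted hits is

$$V=\sum_{i,f}a_{if}\,\mathbf 1\Big\{f\in\bigcup_{c\in\mathcal N_i}C_c\Big\}.$$

Let OPT be its maximum over all placements. The weights are known locally until Section VII-A.

### B. Formal Problem Formulation

Initially a cache knows its own users, their weights and their sets $\mathcal N_i$. It also knows $d$, $m$, $F$ and an upper bound on the network size. In one *round*, it exchanges arbitrary messages with every cache with which it shares a user. After $r$ rounds it chooses its content. Private and shared randomness are allowed.

An algorithm has *ratio* $\rho$ if $\mathbb E V\ge\rho\,\mathrm{OPT}$ for all networks, libraries, cache sizes and weights. Let $\rho(d,r)$ be the supremum of the ratios of $r$-round algorithms. Throughout, $d\ge2$ and

$$\kappa_d=\frac{\sqrt d+1}{\sqrt d-1}.$$

## IV. A Local Pricing Algorithm

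For $q\in\mathbb R^d$, write $q_\Sigma=\sum_jq_j$ and $q_\perp=q-q_\Sigma u$, where $u=(1/d,\dots,1/d)$. If a user's caches hold a file independently with probabilities $q_j$, the hit probability is

$$\Phi(q)=1-\prod_j(1-q_j).$$

### A. Offers and Prices

The algorithm has steps $k=0,\dots,r$ with weights $\lambda_k>0$ that sum to one. In step $k$, each item assigns to its $j$-th cache a continuous, nonincreasing *price function* $h_j^k:[0,1]\to[0,\infty)$. This function depends only on the earlier offers for that file by the caches in $\mathcal N_i$. Missing caches are treated as always offering zero.

Cache $c$ then makes an *offer* $y_c^k$ that maximizes

$$\sum_{i:\,c\in\mathcal N_i}\ \sum_f a_{if}\int_0^{y_f}h^k_{if,c}(t)\,dt
\quad\text{over}\quad y\in[0,1]^F,\ \ \sum_fy_f\le m. \tag{1}$$

Offers are exchanged after every step but the last, which takes $r$ rounds. Finally, each cache independently draws at most $m$ files with inclusion probabilities $\bar y_c=\sum_k\lambda_ky_c^k$, for example as in [17].

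It suffices to analyze a single item. Let $y^k\in[0,1]^d$ collect the offers it receives, and put $h^k=(h_j^k(y_j^k))_j$ and $\bar y=\sum_k\lambda_ky^k$.

**Lemma 1.** *Suppose that for all offer sequences and all $o\in\{0,\mathbf e_1,\dots,\mathbf e_d\}$,*

$$\Phi(\bar y)\ge\rho\,o_\Sigma+\sum_k\langle h^k,y^k-o\rangle. \tag{2}$$

*Then the algorithm has ratio $\rho$. More generally, if $h_j^k\le\Gamma\lambda_k$ and cache $c$ uses weights $\hat a_{if}^c\ge a_{if}$ in (1), then*

$$\mathbb EV\ge\rho\,\mathrm{OPT}-\Gamma\sum_{i,f}\sum_{c\in\mathcal N_i}(\hat a^c_{if}-a_{if})\,\bar y_{cf}.$$

### B. Quadratic Models of the Hit Probability

The loss $\beta_d$ in rounding occurs at the uniform point $u$. Information that makes the offers unequal therefore brings a rounding gain. The algorithm spends this gain on the collisions that the same information causes. We measure both effects by quadratic functions.

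A quadratic $G$ has *curvature* $(A,B)$ if

$$G(q+v)=G(q)+\langle\nabla G(q),v\rangle+B\|v_\perp\|^2-Av_\Sigma^2 .$$

Let $A=\beta_d-(1-1/d)^{d-1}\in(0,1)$. Let $B=1/2$ for $d=2$ and $B=10^{-4}$ for $d\ge3$. The latter constant is not optimized. Define

$$\omega(X)=\beta_dX+AX(1-X),\qquad Q(q)=\omega(q_\Sigma)+B\|q_\perp\|^2 .$$

**Lemma 2.** *For $d=2$, $Q=\Phi$. For $d\ge3$ there is $c_d>0$ such that $\Phi(q)-Q(q)\ge c_d\,q_\Sigma\|q-u\|^2$ on $[0,1]^d$.*

The model $Q$ already gives geometric convergence. To reach the optimal exponent for $d\ge3$, each item later switches to a finer model. For $\xi>0$ put

$$B_*=\tfrac12(1-1/d)^{d-2},\qquad B'=B_*-\xi,\qquad A'=B_*(1-1/d)+\xi/d .$$

**Lemma 3.** *Let $d\ge3$ and let $\xi$ be sufficiently small. There are $\delta>0$ and a finite list of quadratics of curvature $(A',B')$ with the following property. On every cube in $[0,1]^d$ of side at most $\delta$, some $\widetilde Q$ in the list satisfies $Q\le\widetilde Q\le\Phi$.*

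### C. The Price Rule

Fix a switching step $K\in\{1,2,\dots,\infty\}$. Let $(A_k,B_k)$ equal $(A,B)$ for $k<K$ and $(A',B')$ for $k\ge K$. Starting from $\Lambda_0=1$, define $\theta_k,\phi_k\ge0$ and $\Lambda_{k+1}$ for $k<r$ by

$$\cosh\theta_k=1+\frac{2B_k}{dA_k},\qquad
\cosh\phi_k=\frac{\sqrt{A/A_k}}{\Lambda_k},\qquad
\Lambda_{k+1}=\frac{\sqrt{A/A_k}}{\cosh(\phi_k+\theta_k)} . \tag{3}$$

A finite $K$ is chosen so that $1/\cosh(K\theta_0)\le\min\{\delta,\sqrt{A/A'}\}$. Then $A_k\Lambda_k^2\le A$ for all $k\le r$. Put $\Lambda_{r+1}=0$ and

$$\lambda_k=\Lambda_k-\Lambda_{k+1},\qquad
\gamma_k=4B_k\Lambda_k\Lambda_{k+1}\ \ (k<r),\qquad
\gamma_r=2dA_r\Lambda_r^2 .$$

**Local Pricing (one item).** Initialize $P^0=H^0=0\in\mathbb R^d$. For $k=0,\dots,r$:

1. If $k<K$, let $G_k=Q$. Otherwise let $G_k$ be the quadratic from Lemma 3 for the cube $P^K+\Lambda_K[0,1]^d$.
2. Let $z^k$ minimize, over $\{z\ge0:z_\Sigma\le1\}$,
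$$\Psi_k(z)=G_k(P^k+\Lambda_kz)-\omega(z_\Sigma)+\tfrac{\gamma_r}{4}\|z_\perp\|^2+\langle H^k,z\rangle .$$
3. With $q^k=P^k+\Lambda_kz^k$, post the prices
$$h_j^k(t)=\max\{0,\ell_j^k(t)\},\qquad \ell_j^k(t)=\lambda_k\,\partial_jG_k(q^k)-\gamma_k(t-z_j^k).$$
4. Receive $y^k$. Accept $\tilde y_j^k=\min\{y_j^k,\max\{0,t_j\}\}$, where $t_j$ is the zero of $\ell_j^k$.
5. Set $P^{k+1}=P^k+\lambda_k\tilde y^k$ and $H^{k+1}=H^k+h^k$.

Ties are broken by a fixed rule, so every cache in $\mathcal N_i$ can run this procedure itself.

## V. Analysis of the Ratio

**Theorem 1 (Achievability).** *Local Pricing has ratio $\beta_d-\frac12(d-1)A_r\Lambda_r^2$. Consequently:*

*(a) For an absolute constant $c_1>0$ and all $d\ge2$, $r\ge0$,*
$$\rho(d,r)\ge\beta_d-2d\,e^{-c_1r/\sqrt d}.$$

*(b) For $d=2$,*
$$\rho(2,r)\ge\frac34-\frac1{8\cosh^2(r\ln\kappa_2)}.$$

*(c) For every $d\ge2$ and $1<\kappa<\kappa_d$, there is $C=C(d,\kappa)$ with $\rho(d,r)\ge\beta_d-C\kappa^{-2r}$ for all $r$.*

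Thus, when each user reaches at most two caches, one round guarantees $0.736$ and two rounds guarantee $0.7495$. The centralized guarantee of [2] is $0.75$.

The next theorem shows that the exponent cannot be improved.

**Theorem 2 (Converse).** *For an absolute constant $c_2>0$ and all $d\ge2$, $r\ge0$,*

$$\rho(d,r)\le\beta_d-\frac{c_2}{d^2(r+1)^3}\,\kappa_d^{-2r}.$$

*The cache size and the number of neighbors in the hard networks depend on $d$ and $r$.*

The proofs are in Appendices B and C. Let $r^*(d,\varepsilon)$ be the least $r$ with $\rho(d,r)\ge\beta_d-\varepsilon$.

**Corollary 1.** *For every fixed $d\ge2$,*

$$\lim_{r\to\infty}\big(\beta_d-\rho(d,r)\big)^{1/r}=\kappa_d^{-2},
\qquad
r^*(d,\varepsilon)\sim\frac{\ln(1/\varepsilon)}{2\ln\kappa_d}\quad(\varepsilon\to0).$$

Since $\ln\kappa_d\sim2/\sqrt d$, the factor $\sqrt d$ in Theorem 1(a) is also necessary.

## VI. Memory and Communication Requirements

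In each round a cache broadcasts its offer, which consists of $|F|$ real numbers. Contexts and popularity estimates are not transmitted. An item's state consists of $O(d)$ numbers, and items with the same file and the same set $\mathcal N_i$ share it.

Step 2 is a convex quadratic program in $d$ variables, because $A_k\Lambda_k^2\le A$. Problem (1) is separable and concave with one budget constraint, so it is solved by water-filling. We assume exact arithmetic.

## VII. Extensions

### A. Unknown Context-Specific Popularity

Consider time slots $t=1,\dots,T$ and a fixed set of caches, each with at most $U$ users per slot. Users and connections may depend arbitrarily on the past. Service weights and priorities are known and bounded.

**Assumption 1.** *Given the past, the current users and the placement, demands are bounded, independent across users, and have means $\mu_f(x_i)$. A cache observes its users' demands for the files it holds, even when a neighbor serves them. For known $L,\alpha>0$, we have $|\mu_f(x)-\mu_f(x')|\le L\|x-x'\|^\alpha$.*

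**Theorem 3.** *Under Assumption 1, run Local Pricing in every slot, with each cache using the upper confidence bounds of Appendix D. If $\rho$ is the ratio in Theorem 1, then*

$$\mathbb E\sum_{t=1}^T(\rho\,\mathrm{OPT}_t-V_t)=O\Big(T^{\frac{\alpha+D}{2\alpha+D}}\sqrt{\log T}\Big),$$

*where the constant depends on all parameters other than $T$.*

The benchmark is re-optimized for the users of every slot. The caches need not agree on their estimates.

### B. Large Overlap and Few Rounds

Theorem 1(a) is informative only when $r$ exceeds about $\sqrt d\log d$. Other price rules cover smaller $r$.

**Theorem 4.** *Let $n=r+1$. Then*

$$\frac{\beta_d}{2n}\,d^{-1/(2n)}\le\rho(d,r)\le\frac{2n+1}{\lfloor d^{1/(2n)}\rfloor-n},$$

*where the upper bound requires a positive denominator. Moreover, for every $J>0$,*

$$\rho(d,r)\ge\beta_d\,\frac{n-R}{n+R},\qquad R=\log_{1+J}d+J/2 .$$

Hence $\rho(d,r)=\Theta_r(d^{-1/(2r+2)})$. Taking $J=\sqrt{\ln d}$ shows that $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for any fixed ratio in $(0,1-1/e)$ as $d\to\infty$.

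## VIII. Conclusion

For every fixed overlap $d$, we determined the exact exponential rate at which local coordination approaches the centralized FemtoCaching guarantee in the worst case. Under Assumption 1, the guarantee survives online learning.

Two questions remain open. Our bounds do not determine the order of $r^*(d,\varepsilon)$ when $d$ grows and $\varepsilon$ tends to zero slowly. Also, small caches or planar coverage regions may permit better ratios.

## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** Let $o^*_{cf}\in\{0,1\}$ describe an optimal placement. First-order optimality in (1), summed over the caches, gives

$$\sum_{i,f}\sum_{c\in\mathcal N_i}\hat a^c_{if}\,h^k_{if,c}\,(y^k_{cf}-o^*_{cf})\ge0 .$$

For each item covered by $o^*$, choose one covering cache and let $o$ be its unit vector. For other items let $o=0$. Prices are nonnegative, so the inequality persists with $o$ in place of $o^*$. Replacing $\hat a$ by $a$ then lowers the left side by at most $\Gamma\lambda_k\sum(\hat a^c_{if}-a_{if})y^k_{cf}$. Now multiply (2) by $a_{if}$ and sum over the items. ∎

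**Proof of Lemma 2.** For $d=2$ we have $A=1/4$, and expansion gives $Q=\Phi$.

Let $d\ge3$, $X=q_\Sigma$ and $Y=\|q_\perp\|^2\le X$. Put $\psi(X)=1-(1-X/d)^d$. The Cartwright–Field inequality [18] states that, for numbers in $[0,1]$, the arithmetic mean exceeds the geometric mean by at least half their variance. Applied to the numbers $1-q_j$, it gives

$$X+Y/2\le d,\qquad \Phi(q)\ge\psi(X+Y/2).$$

The function $\psi(X)/X=\int_0^1(1-tX/d)^{d-1}dt$ is convex on $[0,d]$, and its tangent at $1$ is $\omega(X)/X$. On $[0,3]$ its second derivative is at least $c_0=\frac2{27}e^{-3}$. Therefore

$$\psi(X)-\omega(X)\ge\tfrac{c_0}{2}X\min\{(X-1)^2,4\}. \tag{4}$$

If $X\ge3/2$, this gives $\Phi-\omega\ge c_0Y/8$. If $X\le3/2$, then

$$\Phi-\omega\ge\psi(X+Y/2)-\psi(X)\ge\tfrac Y2\psi'(9/4)\ge\tfrac Y2e^{-9/4}4^{-5/4}.$$

In both cases $\Phi-\omega\ge2BY$. Hence

$$\Phi-Q\ge\tfrac12(\Phi-\omega)\ge\tfrac14\big(2BY+\psi(X)-\omega(X)\big).$$

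The claim follows from (4), $X\le d$ and $\|q-u\|^2=Y+(X-1)^2/d$. ∎

**Proof of Lemma 3.** Take $\xi<\min\{B_*,c_d/4\}$. By compactness and the Lebesgue number lemma, it suffices to find $\widetilde Q$ on a relative neighborhood of each point of $[0,1]^d$.

At $u$, the second-order Taylor polynomial of $\Phi$ has curvature $(B_*(1-1/d),B_*)$. Subtract $\xi\|q-u\|^2$ from it to obtain $\widetilde Q$. Near $u$ we have $\Phi-2\xi\|q-u\|^2\le\widetilde Q\le\Phi$, and Lemma 2 gives $\widetilde Q\ge Q$.

Near $0$, Lemma 2 gives $\Phi-Q\ge2c'q_\Sigma$ for some $c'>0$. Choose the affine part of $\widetilde Q$ so that $\widetilde Q-Q=c'q_\Sigma+O(q_\Sigma^2)$.

At any other point $Q<\Phi$. There, any quadratic of the required curvature with a value strictly between them will do. ∎

## Appendix B: Proof of Theorem 1

Put $G_{r+1}=G_r$, and define $\Psi_{r+1}$, $z^{r+1}$ and $q^{r+1}$ by the same formulas. Let $W_k=\Psi_k(z^k)$. Since $G_0=Q$, we have $W_0=0$. We claim that

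$$W_{k+1}-W_k\ge\langle h^k,y^k\rangle\qquad(0\le k\le r). \tag{5}$$

Fix $k$ and write $p=\tilde y^k-z^k$ and $p'=z^{k+1}-\tilde y^k$. Then

$$v:=q^{k+1}-q^k=\Lambda_kp+\Lambda_{k+1}p'=\Lambda_k(p+p')-\lambda_kp' .$$

All points $q^l$ with $l\ge K$ lie in the cube of Step 1, so $G_{k+1}(q^{k+1})\ge G_k(q^{k+1})$. Optimality of $z^k$ gives $\langle\nabla\Psi_k(z^k),p+p'\rangle\ge0$. Expanding the quadratics therefore yields

$$\begin{aligned}
W_{k+1}-W_k\ge{}&\langle h^k,z^{k+1}\rangle-\lambda_k\langle\nabla G_k(q^k),p'\rangle+B_k\|v_\perp\|^2-A_kv_\Sigma^2\\
&+A(p_\Sigma+p'_\Sigma)^2+\tfrac{\gamma_r}4\|p_\perp+p'_\perp\|^2 .
\end{aligned}$$

An offer is truncated only when its price is zero, so $\langle h^k,y^k\rangle=\langle h^k,\tilde y^k\rangle$. Also $h_j^k=\ell_j^k(\tilde y_j^k)$ unless $\ell_j^k(0)<0$. In that case $h_j^k=0=\tilde y_j^k$ and $p'_j\ge0$. Consequently,

$$\langle h^k,z^{k+1}-y^k\rangle=\langle h^k,p'\rangle\ge\lambda_k\langle\nabla G_k(q^k),p'\rangle-\gamma_k\langle p,p'\rangle .$$

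Since $\langle p,p'\rangle=\langle p_\perp,p'_\perp\rangle+p_\Sigma p'_\Sigma/d$, we obtain $W_{k+1}-W_k-\langle h^k,y^k\rangle\ge E_\perp+E_\Sigma$, where

$$\begin{aligned}
E_\perp&=B_k\|\Lambda_kp_\perp+\Lambda_{k+1}p'_\perp\|^2+\tfrac{\gamma_r}4\|p_\perp+p'_\perp\|^2-\gamma_k\langle p_\perp,p'_\perp\rangle,\\
E_\Sigma&=A(p_\Sigma+p'_\Sigma)^2-A_k(\Lambda_kp_\Sigma+\Lambda_{k+1}p'_\Sigma)^2-\tfrac{\gamma_k}{d}p_\Sigma p'_\Sigma .
\end{aligned}$$

The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ shows that $E_\perp\ge0$. Apply it to the first term if $k<r$ and to the second if $k=r$.

For $k<r$, put $s=\Lambda_kp_\Sigma$ and $s'=\Lambda_{k+1}p'_\Sigma$. By (3),

$$\begin{aligned}
E_\Sigma/A_k&=\big(s\cosh\phi_k+s'\cosh(\phi_k+\theta_k)\big)^2-s^2-s'^2-2ss'\cosh\theta_k\\
&=\big(s\sinh\phi_k+s'\sinh(\phi_k+\theta_k)\big)^2\ge0 .
\end{aligned}$$

For $k=r$,

$$E_\Sigma=(A-A_r\Lambda_r^2)(p_\Sigma+p'_\Sigma)^2+A_r\Lambda_r^2(p'_\Sigma)^2\ge0 .$$

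This proves (5). Summing it gives $\Psi_{r+1}(o)\ge W_{r+1}\ge\sum_k\langle h^k,y^k\rangle$ for every $o$ in Lemma 1. For such $o$,

$$\omega(o_\Sigma)=\beta_do_\Sigma,\qquad \|o_\perp\|^2=(1-1/d)\,o_\Sigma .$$

Moreover $G_r(P^{r+1})\le\Phi(P^{r+1})\le\Phi(\bar y)$. Hence (2) holds with $\rho=\beta_d-\frac12(d-1)A_r\Lambda_r^2$.

For (a), take $K=\infty$. Then $\Lambda_r=1/\cosh(r\theta_0)$ and $\cosh\theta_0\ge1+2B/d$, so $\theta_0=\Omega(1/\sqrt d)$. For $d=2$ we have $\cosh\theta_0=3$, that is, $e^{\theta_0}=\kappa_2$. This gives (b), and (c) for $d=2$.

For $d\ge3$, take a finite $K$, which does not depend on $r$. For $r>K$, (3) gives $\Lambda_r=O(e^{-r\theta_K})$. As $\xi\to0$,

$$\cosh\theta_K\to\frac{d+1}{d-1}=\cosh(\ln\kappa_d).$$

Choosing $\xi$ small and enlarging $C$ to cover $r\le K$ proves (c). ∎

## Appendix C: Proof of Theorem 2

We construct two random networks in which every user wants one file, with weight one. Network 0 has no good placement. Network 1 has an almost perfect placement. In $r$ rounds they cannot be told apart.

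Put $n=2r+1$, $t_*=-1/(d-1)$ and $\tau=(n+1)^{-2}$. Let $Z$ be standard normal. For a parameter $\vartheta\in(0,1]$, put

$$\zeta=\mathbb E\big[(1+Z^2)\mathbf 1\{\vartheta|Z|>1/2\}\big]\le5e^{-1/(16\vartheta^2)} .$$

**Step 1: Matching moments.** Let $t_0,\dots,t_n$ be the extremal points of the degree-$n$ Chebyshev polynomial on $[\tau,1]$. Let $l_i$ be the corresponding Lagrange polynomials evaluated at $t_*$. Their signs alternate. Hence $\Theta=\sum_i|l_i|$ is the absolute value of that Chebyshev polynomial at $t_*$, and

$$\Theta^{1/n}\le\frac{(\sqrt{1-t_*}+\sqrt{\tau-t_*})^2}{1-\tau}\le\kappa_d\,\frac{1+\sqrt\tau}{1-\sqrt\tau}=\kappa_d(1+2/n).$$

Put $\pi=2/(\Theta+1)\ge e^{-2}\kappa_d^{-n}$ and

$$\nu_0=\pi\sum_il_i^+\delta_{t_i},\qquad \nu_1=\pi\delta_{t_*}+\pi\sum_il_i^-\delta_{t_i}.$$

By the interpolation formula, these are probability measures with equal moments up to order $n$.

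**Step 2: Labels.** We define symmetric laws $\mathcal P_t$ on $d$-tuples.

- For $t\in[\tau,1]$: with probability $t$ all entries equal one uniform sign, and otherwise they are independent uniform signs.
- For $t=t_*$: one uniformly chosen entry is $\sqrt{d-1}$ and the others are $-1/\sqrt{d-1}$.

Each entry has mean zero and variance one. The conditional mean of one entry given another is $t$ times that other entry.

For $\iota\in\{0,1\}$, let $\mathcal P^\iota$ be the product of $M$ independent copies of $\mathcal P_t$ for each atom $t$ of $\nu_\iota$. It is a law on tuples $(\sigma_1,\dots,\sigma_d)$ of *labels* from a finite set. Let $g_t(\sigma)$ be the sum of the $M$ coordinates of $\sigma$ belonging to $t$, divided by $\sqrt M$. Put

$$s(\sigma)=\sum_t\sqrt{\nu_\iota(t)}\,g_t(\sigma).$$

The *mark* of a label is $\chi=\chi(s)$, where $\chi(\cdot)$ is a step function with finitely many steps and $\mathbb E(\chi(Z)-Z)^2$ is small. Let $[x]$ denote $x$ clipped to $[-\frac12,\frac12]$, and define

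$$b_\chi=\frac{1+[\vartheta\sqrt\pi\chi]}d,\qquad K_\chi=\lceil m/b_\chi\rceil .$$

In $\mathcal P^1$ we append a hidden bit to each label. Given the tuple, bit $j$ equals one with probability

$$y^*(\sigma_j)=\frac{1+[\vartheta g_{t_*}(\sigma_j)]}d .$$

If no clipping occurs, these probabilities sum to one, and we set exactly one bit. Otherwise we set the bits independently. In both cases bit $j$ is conditionally independent of the other original labels given $\sigma_j$.

Below, $o(1)$ denotes an error that can be made arbitrarily small by choosing $\chi(\cdot)$ fine and then $\Delta,m,M,N,J$ large, in this order.

**Step 3: Networks.** Partition $N$ vertices into $d$-tuples, and label them so that the empirical law of the tuples tends to $\mathcal P^\iota$ as $N\to\infty$. For each of $J$ files, take a copy of the labeled vertices. Apply $\Delta$ independent uniform label-preserving permutations to the partition. The resulting $N\Delta/d$ tuples are the users who want that file.

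Pool the vertices of all files. Split those with mark $\chi$ uniformly into groups of size $K_\chi$, taking $J$ divisible by all these sizes. Each group is a cache, and a user reaches the caches containing its vertices. Give caches, users and files uniformly random distinct names from the same ranges in both networks.

As $J\to\infty$, all but a vanishing expected fraction of caches contain vertices of distinct files. Up to this error, a placement selects at most $m$ vertices in each cache, and it serves the tuples that contain a selected vertex.

**Step 4: The local views agree.** Explore a bounded neighborhood of a uniformly random user. For large $N$ and $J$ it is a tree with probability $1-o(1)$, and its law converges to the following one.

Within a file, each vertex lies in $\Delta$ tuples, and each new tuple is drawn from $\mathcal P^\iota$ conditionally on its known label. A cache with mark $\chi$ leads to $K_\chi-1$ further independent file trees, each conditioned on that mark at its root. By Step 2, the hidden bits do not change the law of the original labels.

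Whether the user is served depends only on the coins, the names and the marks of caches within distance $r$ of its own caches. The relevant vertices of any one file are at mutual distance at most $2r+1=n$. At distance $k$, their values of $s$ have covariance $\int t^kd\nu_\iota$. By Step 1, this is the same in both networks.

As $M\to\infty$, the multivariate central limit theorem thus gives the same limiting law for the marks in each file tree. The number and size of the relevant trees are bounded independently of $M$, and every mark has positive limiting probability. So the two views are at total variation distance $o(1)$. Every $r$-round algorithm therefore serves the same expected fraction of users in both networks, up to $o(1)$.

**Step 5: A good placement in Network 1.** Select all vertices whose bit is one. This serves every tuple without clipping, hence a fraction at least $1-d\zeta-o(1)$.

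The pair $(g_{t_*},s)$ converges to a standard Gaussian pair with correlation $\sqrt\pi$. In the limit, $\mathbb E[g_{t_*}\mid s]=\sqrt\pi s$. Accounting for the clipping in $y^*$ and in $b_\chi$ gives

$$d\,\mathbb E\big|\mathbb E[y^*\mid\chi]-b_\chi\big|\le2\zeta+o(1).$$

The bits within a cache are asymptotically independent with mean $\mathbb E[y^*\mid\chi]$, so their average fluctuates by $O(m^{-1/2})$. All capacities can therefore be met by deselecting an expected fraction at most $2\zeta/d+o(1)$ of all vertices. This loses at most $d$ times that fraction of users. The expected optimal fraction served is thus at least

$$1-(d+2)\zeta-o(1). \tag{6}$$

**Step 6: No good placement in Network 0.** Fix a file $f$ and a set of its vertices, and let $y_f(\sigma)$ be the density of the set among vertices with label $\sigma$. The expected fraction of tuples avoiding the set is $\mathbb E\prod_j(1-y_f(\sigma_j))+o(1)$, uniformly over sets.

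One transposition in one permutation changes this fraction by at most $2d/(N\Delta)$. By Azuma's inequality, a deviation of $3d/\sqrt\Delta$ has probability at most $2e^{-9N/8}$. A union bound over the $2^N$ sets makes the estimate simultaneous, except for a vanishing expected fraction of files.

Under $\mathcal P^0$, the labels of a tuple are i.i.d. given a hidden variable $\mathcal H$. This variable records which coordinates use a common sign, and those signs. Let $y$ be the average of the $y_f$ over files. By convexity, every placement leaves unserved a fraction at least

$$\mathbb E\big(1-\mathbb E[y(\sigma_1)\mid\mathcal H]\big)^d-o(1). \tag{7}$$

The capacities imply $\mathbb E[y\mid\chi]\le b_\chi+o(1)$. Raising $y$ within $[0,1]$ only lowers (7), so we may assume $\mathbb E[y\mid\chi]=b_\chi$. Put $Y=d\,\mathbb E[y(\sigma_1)\mid\mathcal H]-1$. Then $\mathbb EY=o(1)$.

For $a\ge0$ and $a_0=1-1/d$,

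$$a^d-a_0^d-da_0^{d-1}(a-a_0)=(a-a_0)^2\sum_{j=0}^{d-2}(j+1)a_0^ja^{d-2-j}\ge\frac de(a-a_0)^2 .$$

Hence (7) is at least $1-\beta_d+\mathbb EY^2/(ed)-o(1)$.

To bound $\mathbb EY^2$, define

$$S=\sum_t\frac{\sqrt{\nu_0(t)}}{t}\,\mathbb E[g_t(\sigma_1)\mid\mathcal H].$$

The conditional expectations in this sum are independent and centered. Because $\sigma_1,\sigma_2$ are conditionally i.i.d., the one for $t$ has variance $\mathbb E[g_t(\sigma_1)g_t(\sigma_2)]=t$. Its conditional mean given $\sigma_1$ is $t\,g_t(\sigma_1)$. Thus $\mathbb ES^2\le1/\tau$ and $\mathbb E[S\mid\sigma_1]=s(\sigma_1)$. It follows that

$$\mathbb E[YS]=d\,\mathbb E[ys]=d\,\mathbb E[b_\chi\chi]+o(1)\ge\vartheta\sqrt\pi\,(1-\zeta)-o(1).$$

If $\zeta\le1/2$, Cauchy–Schwarz gives $\mathbb EY^2\ge\tau\vartheta^2\pi/4-o(1)$. The expected optimal fraction served in Network 0 is therefore at most

$$\beta_d-\eta+o(1),\qquad \eta=\frac{\tau\vartheta^2\pi}{4ed}. \tag{8}$$

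**Step 7: Choice of $\vartheta$.** By Step 4, (6) and (8), every achievable ratio satisfies $\rho\le\beta_d-\eta+(d+2)\zeta$. Take $\vartheta^{-2}=Cdn$. Since $\kappa_d<6$, a sufficiently large absolute constant $C$ ensures $(d+2)\zeta\le\eta/2$ for all $d$ and $n$. Finally,

$$\frac\eta2\ge\frac{\kappa_d^{-n}}{8e^3Cd^2n(n+1)^2},$$

which proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Scale demands and weights to $[0,1]$. Partition the context space into $n_T^D$ equal cubes, where $n_T=\lceil T^{1/(2\alpha+D)}\rceil$. Put

$$b=L(\sqrt D/n_T)^\alpha,\qquad \ell=\ln(2N|F|n_T^DUT^2),$$

where $N$ is the number of caches. If a cache has $n$ observations for a file and a cube, it uses the estimate

$$\hat\mu=\min\{1,\ \text{sample mean}+\sqrt{\ell/n}+b\},$$

with $\hat\mu=1$ for $n=0$.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$ all estimates satisfy $0\le\hat\mu-\mu_f(x)\le2\sqrt{\ell/n}+2b$. Whether the current estimates satisfy this is determined before the slot begins. Slots in which they do not contribute $O(1)$ in expectation.

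In the other slots, Lemma 1 applies with a finite $\Gamma$, since the gradients of the finitely many models are bounded on $[0,1]^d$. The expected loss is then at most $\Gamma$ times the expected sum of estimation errors over the observations made in that slot.

Fix a cache, a file and a cube. At most $2U$ observations are made in slots that begin with a count below $U$. For any later observation with index $j$, the count at the start of its slot is at least $j/2$. So $n$ observations contribute at most $2U+6\sqrt{\ell n}+2bn$.

A cache makes at most $mUT$ observations. By Cauchy–Schwarz, its total is at most

$$2U|F|n_T^D+6\sqrt{\ell\,|F|n_T^D\,mUT}+2b\,mUT,$$

which has the stated order. ∎

## Appendix E: Proof of Theorem 4

Both price rules use $\lambda_k=1/n$. Write $S=\sum_ky^k_\Sigma=n\bar y_\Sigma$. We use the standard bound $\Phi(\bar y)\ge\beta_d\min\{1,\bar y_\Sigma\}$, which follows from the AM–GM inequality and concavity.

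**First lower bound.** Let $p=d^{1/(2n)}$ and $\tau_k=p^{2k+1}/d$, so that $\tau_r=1/p$. Call cache $j$ *live* in step $k$ if $y^l_\Sigma<1/p$ and $y_j^l\ge\tau_l$ for all $l<k$. Put $g_j^k(t)=\min\{1,\tau_k/t\}$ for live caches and $g_j^k=0$ otherwise.

At most $p/\tau_k$ caches are live in step $k$. Hence

$$\sum_k\langle g^k,y^k\rangle\le\min\{S,np\}\le np\min\{1,\bar y_\Sigma\}.$$

If $S<1/p$, each cache $j$ has a first step with $y_j^k<\tau_k$. It is live in that step, and $g_j^k=1$. So in all cases

$$1-\sum_kg_j^k\le\min\{1,pS\}\le np\min\{1,\bar y_\Sigma\}.$$

Adding the two bounds proves (2) for $\rho=\beta_d/(2np)$ and $h=\rho g$.

**Second lower bound.** Logarithms here have base $1+J$. Start with $\eta_0=0$ and $z^0=u$. Let $g_j^k(t)$ be $\eta_k+\log(t/z_j^k)$ clipped to $[0,1]$. After receiving the offers, set

$$\tilde y_j^k=z_j^k(1+J)^{g_j^k-\eta_k},\quad X_k=\tilde y^k_\Sigma,\quad z^{k+1}=\tilde y^k/X_k,\quad\eta_{k+1}=\eta_k+(X_k-1)/J .$$

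Since $1-J\eta_k\le X_k\le1+J(1-\eta_k)$, all $\eta_k$ lie in $[0,1]$.

Put $\tilde\eta_k=\eta_k+\log X_k$. Then $g_j^k=\tilde\eta_k+\log(z_j^{k+1}/z_j^k)$. Telescoping and nonnegativity of relative entropy give

$$\sum_kg_j^k\le\sum_k\tilde\eta_k+\log d,\qquad\langle g^k,\tilde y^k\rangle\ge\tilde\eta_kX_k .$$

For $0<X\le1+J$ we have $(\log X-(X-1)/J)(X-1)\ge0$. So for $t\in\{0,1\}$,

$$\sum_k(\tilde\eta_k-t)(X_k-1)\ge J\sum_k(\eta_{k+1}-t)(\eta_{k+1}-\eta_k)\ge-J/2 .$$

Also $(g_j^k-t)(y_j^k-\tilde y_j^k)\ge0$, by the clipping. Combining these inequalities yields

$$\sum_k\langle g^k-t\mathbf 1,y^k\rangle\ge\sum_k(g_j^k-t)-R .$$

The two choices of $t$ give

$$n-R+\sum_k\langle\mathbf 1-g^k,y^k-\mathbf e_j\rangle\le\min\{n,S\},\qquad
\sum_k\langle\mathbf 1-g^k,y^k\rangle\le\min\{n+R,S\}.$$

Thus (2) holds with $h=\beta_d(1-g)/(n+R)$ and the stated ratio.

**Upper bound.** Let $p=\lfloor d^{1/(2n)}\rfloor-n$. We build bipartite multigraphs $\mathcal G_0,\dots,\mathcal G_{2n}$ on caches and users.

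Let $\mathcal G_0$ be a matching of $p$ caches to $p$ users. Form $\mathcal G_1$ by adding a user $X_1$ with $p$ parallel edges to each cache. For $t=2,\dots,2n$, form $\mathcal G_t$ by adding a vertex $X_t$ opposite to $X_{t-1}$. Its edges raise all degrees on the side of $X_{t-1}$ to their maximum. Each step multiplies the maximum degree by at most $p+n$, so the final user degrees are at most $(p+n)^{2n}\le d$.

In $\mathcal G_{2n}$, let the $0$-color of a vertex be its side. Let its $j$-color be its side together with the multiset of $(j-1)$-colors of its neighbors. We claim that, for $j<2n$, the vertices of $\mathcal G_{2n-j}$ on the side of $X_{2n-j}$ share their $j$-color. Indeed, for $j\ge1$ they have equal degree in $\mathcal G_{2n-j+1}$. Their neighbors there share a $(j-1)$-color by induction, and every later vertex is joined equally often to each of them. In particular, all users of $\mathcal G_1$ share their $(2r+1)$-color.

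Replace every vertex by $N$ copies and every edge by an independent random perfect matching. Let $m=1$, give each user its own file, and randomize all names. An $r$-round algorithm at a cache sees radius $2r+2$ in this bipartite graph, which is a tree with probability $1-o(1)$ as $N\to\infty$.

At a copy of an original cache, equal colors make the $p+1$ branches through users of $\mathcal G_1$ isomorphic. The cache therefore serves its originally matched user with probability at most $1/(p+1)+o(1)$. Every other hit involves a copy of some $X_t$, and each such copy accounts for at most one hit. The algorithm obtains at most $(2n+1+o(1))N$ expected hits, whereas $\mathrm{OPT}\ge pN$. ∎
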